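# Optimal Checkpoint–Accuracy Trade-offs for Exact Federated Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

FATS, the exact federated unlearning method of Tao et al., handles a deletion by *rewinding*: it looks up the first step that used the deleted item and reruns training from the preceding checkpoint. Its authors suggest that the checkpoints can be dropped in favor of a full restart. We observe that this breaks exactness, and we ask how accurate *any* learner can be if rewinding with a given number of checkpoints is to be exact.

Suppose there are $M$ clients, a request triggers re-computation with probability at most $\rho$, and every remaining client keeps at least a fraction $r$ of its samples. Put $m=\rho M$ and $\tau=\frac4\pi\arctan\sqrt r$. For the quadratic loss and sufficiently large federations, we prove that the optimal squared gradient norm is $m^{-\gamma}$ up to logarithms, where
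$$\gamma=\min\{1,\,2\tau\}\ \text{ with no checkpoint},\qquad \gamma=\min\{2-2^{-c},\,1+\tau\}\ \text{ with } c\ge1\text{ checkpoints}.$$
Client subsampling gives $\gamma=1$. A checkpoint-free learner can therefore match it exactly when $r\ge3-2\sqrt2$, and a single checkpoint always suffices to beat it. For $c\ge 1$, the same exponents hold for all smooth strongly convex losses in fixed dimension.

## 1 Introduction

Exact federated unlearning requires that, after a client or a sample is deleted, the system has the same distribution as one trained without it. Tao et al. [1] achieve this with FATS, which trains on a few randomly selected clients and mini-batches and records what it used. A request for an unused item needs no work. A request for a used item sends training back to the last checkpoint before its first use.

This rule suits a federation for three reasons.

(I) Verification is a table lookup and needs no communication.

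(II) The deleted data are never read, so a departing client need not cooperate.

(III) Re-computation is an ordinary call to the training algorithm.

The price is the storage of checkpoints. Section 5.3.2 of [1] proposes to keep only one usage bit per client and per sample, and to restart from scratch whenever a used item is deleted. This variant is not exact.

**Example 1.** Take two clients with two samples each, with value $1$ at the first client and $0$ at the second. One FATS step selects a client, selects one of its samples, and outputs that value. Now delete one sample of the first client. Retraining outputs $1$ with probability $\frac12$. The restart rule outputs $1$ with probability $\frac14+\frac14\cdot\frac12=\frac38$.

A run that avoided the deleted sample is biased against that sample's owner. For FATS the remedy is to keep the client selection as a checkpoint. But perhaps another learner needs no checkpoint, and perhaps more checkpoints allow a learner that is more accurate than any subsampling method. We therefore fix the unlearning rule of FATS and optimize over the learner.

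**Our Contributions.**

(I) We characterize the learners for which rewinding is exact. Each stage must be a Gibbs distribution whose weights depend only on the items it lists. Unlisted clients can still influence the result, through the normalizing constant.

(II) We use this freedom to design FedTilt, which beats the subsampling rate by a polynomial factor while keeping properties (I)–(III) above. Its checkpoint-free version is exact within the storage budget proposed in [1].

(III) We prove matching lower bounds, which place no limit on computation or communication. They determine the exponent $\gamma$ for every number of checkpoints and every $r$.

| Retained fraction $r$ | No checkpoint | One | Two | Three |
|---|---|---|---|---|
| $0.01$ | $0.25$ | $1.13$ | $1.13$ | $1.13$ |
| $0.1$ | $0.78$ | $1.39$ | $1.39$ | $1.39$ |
| $0.5$ | $1$ | $1.5$ | $1.75$ | $1.78$ |
| $1$ | $1$ | $1.5$ | $1.75$ | $1.875$ |

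*Table 1: The optimal exponent $\gamma$. Client subsampling has exponent 1.*

## 2 Related Work

**Machine unlearning.** Rewinding to checkpoints appears in SISA [3]. Ullah et al. [2] introduced total variation (TV) stability for exact unlearning. They use Gaussian noise to improve on subsampling, and their coupling evaluates gradients of the deleted sample. Ghazi et al. [5] study the memory needed for exact unlearning. Rewind-to-Delete [6] and the minimax bounds of [7] concern approximate unlearning. We know of no earlier result that relates optimal accuracy to the number of checkpoints.

**Federated unlearning.** The closest works are FATS [1] and its zeroth-order successor [4]. The latter offers subsampling with rewinding, and also a Gaussian coupling that re-evaluates the affected updates. For quadratic losses one can instead subtract sufficient statistics [8, 9], which requires the deleted contribution and changes the model at every request. Our lower bounds concern rewinding and do not apply to these other rules.

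**Techniques.** Our exactness condition is a stagewise form of Luce's choice axiom [10]. Our sampler combines the exponential mechanism [11] with Poisson auxiliary variables, which are used for Gibbs sampling in [12]. Repeatedly shrinking a confidence interval is familiar from private estimation [13], and Theorem 4 uses an SVRG-type correction [16]. The combination of duality and complex analysis in Lemma 1 follows work on population recovery [14, 15], which has a phase transition of its own. The last lower bound builds on the van Trees argument [17].

## 3 Preliminaries

### 3.1 Federated Learning

A dataset $\mathcal D$ consists of at most $M$ clients with identifiers in $[M]$. Client $k$ holds a set $\mathcal D_k$ of $N_k\in\{0,\dots,N\}$ samples, each consisting of a distinct slot in $[N]$ and a value $X$. Clients and samples are both called *items*. We write $\mathcal D-u$ for the dataset with item $u$ deleted. Deleting a client also deletes its samples.

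We call $\mathcal D$ *$r$-admissible* if it has at least $M/2$ clients and each has $N_k\ge rN$. As in [1], $F_k(\theta)$ is the average of $f(\theta;X)$ over client $k$'s samples, $F$ is the equally weighted average of the $F_k$, and the error of a model $\hat\theta$ is $\mathbb E\|\nabla F(\hat\theta)\|^2$.

Our basic loss is $f(\theta;X)=\frac12(\theta-X)^2$ with $X\in[-1,1]$. Its error is $\mathbb E(\hat\theta-\theta^*)^2$, where $\theta^*$ is the average of the client means. This loss satisfies the smoothness and variance assumptions of [1]. We do not impose the gradient diversity assumption of [1], which would force all clients to have the same minimizer.

### 3.2 Federated Unlearning by Rewinding

An *$R$-stage learner* draws records $s_1,\dots,s_R$. Given the history $\mathcal H=(s_1,\dots,s_{t-1})$, record $s_t$ has a discrete distribution $P_{\mathcal D}(\cdot\mid\mathcal H)$, which may depend on all of $\mathcal D$. Each record *lists* a set $J(s_t)$ of items of $\mathcal D$, and listing a sample also lists its client. The model is a function of the records.

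The $R-1$ nonempty proper prefixes of $(s_1,\dots,s_R)$ are the *checkpoints*. A history is *reachable* if it has positive probability.

> **Algorithm 1: Rewind$(u)$.** If no record lists $u$, keep the state. Otherwise let $s_t$ be the first record that lists $u$. Keep $s_1,\dots,s_{t-1}$, and rerun stages $t,\dots,R$ on $\mathcal D-u$ with fresh randomness.

**Definition 1 (Rewindable learner).** A learner is *rewindable* if, for every $\mathcal D$ and $u\in\mathcal D$, applying Rewind$(u)$ to a run on $\mathcal D$ gives records distributed as in a run on $\mathcal D-u$.

This is exact unlearning at both levels in the sense of [1]. It extends by induction to any fixed sequence of requests.

### 3.3 The Re-computation Rate

**Definition 2 (Rate).** A learner has *rate $\rho$* if there are numbers $\rho_1+\dots+\rho_R\le\rho$ with the following property. For every dataset and every reachable history of length $t-1$, each client not yet listed is listed in stage $t$ with conditional probability at most $\rho_t$.

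Every request then triggers re-computation with probability at most $\rho$. Hence a rewindable learner of rate $\rho$ is $\rho$-TV-stable at both levels. Exactness and the rate are required on all datasets, and accuracy only on admissible ones.

Throughout, $\rho\le\frac14$ and
$$m=\rho M,\qquad \ell=\log m,\qquad \tau=\tau(r)=\frac4\pi\arctan\sqrt r .$$
Let $\mathcal E_R$ be the infimum, over rewindable $R$-stage learners of rate $\rho$, of the worst error on $r$-admissible datasets for the quadratic loss. We take $m$ large in terms of the fixed parameters. Constants may depend on these parameters, and $\tilde O$ also hides powers of $\ell$.

## 4 Our Algorithms

### 4.1 A Rewindable Sampling Step

A *tuple* $\mathbf u=(u_1,\dots,u_j)$ consists of $j\ge1$ samples of one client, with repetition allowed. Let $a(\mathbf u)$ be absolutely summable real weights that depend only on $\mathbf u$ and the history. The following step estimates $S=\sum_{\mathbf u}a(\mathbf u)$ from a guess $b$ and an integer radius $\Lambda\ge1$.

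> **Algorithm 2: Tilt$(a,b,\Lambda)$.**
> 1. Draw $Y\in\{-\Lambda,\dots,\Lambda\}$ with probability proportional to $\exp\big(-(b+Y-S)^2/2\Lambda\big)$.
> 2. Independently for each tuple, draw $n_{\mathbf u}\sim\mathrm{Poisson}\big(|a(\mathbf u)|+a(\mathbf u)Y/\Lambda\big)$.
> 3. Record $Y$ and the nonzero counts, list the items of those tuples, and return $b+Y$.

The Poisson counts make the step rewindable. The step reduces an uncertainty of $\Lambda$ to about $\sqrt\Lambda$.

### 4.2 The Learner FedTilt

Let $x_k=N_k/N$. A sum over the tuples of length $j$ weights client $k$ by $x_k^j$, whereas $F$ weights all clients equally. We must therefore approximate the constant $1$ on $[r,1]$ by a power series with no constant term. The next lemma gives the cost of doing so, together with a dual statement for the lower bounds. It is proved in Appendix B.1.

**Lemma 1.**

(a) Fix $r\in(0,1]$. For each integer $0\le n\le\ell$ there is a real power series $h_n(x)=\sum_jc_{n,j}x^j$ with $h_0\equiv1$, $h_n(0)=1$, and
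$$\max_{[r,1]}|h_n|\le Ce^{-\tau n},\qquad \sum_j(j+1)|c_{n,j}|\le C\ell^2e^{(1-\tau)n}.$$

(b) For all $r,\eta\in(0,1)$ there is a signed measure $\nu$ on $[r,1]$, of total variation norm at most $1$, such that $|\int x^j\,d\nu|\le\eta$ for all $j\ge1$ and $\nu([r,1])\ge\eta^{\tau}-\eta$.

Let $\varphi$ be a function of the sample value with $|\varphi|\le1$, and let $\bar\varphi_k$ be its mean at client $k$ (zero for an empty client). We estimate $T[\varphi]=\frac1M\sum_k\bar\varphi_k$.

Set $\mu=m/\ell^4$. Let $n_*=\lfloor\log\mu\rfloor$ if $R=1$, and $n_*=\lfloor\frac12\log\mu\rfloor$ otherwise. For $1\le n\le n_*$, define
$$\kappa_n=\mu e^{-(1-\tau)n},\qquad a_n(u_1,\dots,u_j)=\frac{\kappa_n\,(c_{n-1,j}-c_{n,j})\,\varphi(u_1)}{MN^j}.$$
Summing over tuples and telescoping gives
$$S_n:=\sum_{\mathbf u}a_n(\mathbf u)=\frac{\kappa_n}{M}\sum_k(h_{n-1}-h_n)(x_k)\,\bar\varphi_k,\qquad T[\varphi]=\sum_{n=1}^{n_*}\frac{S_n}{\kappa_n}+T_{\rm rem},\tag{1}$$
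where $T_{\rm rem}=\frac1M\sum_kh_{n_*}(x_k)\bar\varphi_k$. Below, $C_1$ is a sufficiently large constant, and the calls within a stage use independent randomness.

If $R=1$, estimate each $S_n$ by Tilt$(a_n,0,\lceil C_1\mu e^{-n}\rceil)$ and estimate $T_{\rm rem}$ by $0$. If $R\ge2$, proceed as follows.

*STEP 1 (stage 1).* Enroll each client independently with probability $\mu/M$. List the enrolled set $\mathcal K$, but none of its samples.

*STEP 2 (stage 2).* List all samples of the clients in $\mathcal K$. Compute guesses $b_n$ for $S_n$, and the estimate of $T_{\rm rem}$, by replacing $\frac1M\sum_k$ with $\frac1\mu\sum_{k\in\mathcal K}$. Call Tilt$(a_n,b_n,\Lambda_n)$ with $\Lambda_n=\lceil C_1\sqrt{\mu\ell}\,e^{-n}\rceil$.

*STEP 3 (stages $3,\dots,R$).* Replace $b_n$ by the last returned value and $\Lambda_n$ by $\lceil4\sqrt{\Lambda_n\ell}\,\rceil$, and call Tilt again.

The estimates are combined by (1). FedTilt runs this procedure for $\varphi(X)=X$ and $\varphi\equiv1$ in parallel. It outputs the ratio of the two estimates clipped to $[-1,1]$, or $0$ if the denominator vanishes.

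## 5 Main Results

### 5.1 Unlearning Guarantees

The proofs for this subsection are in Appendix A.

**Lemma 2 (Characterization).** A learner is rewindable if and only if, for every $\mathcal D$, every reachable $\mathcal H$, and every item $u$ not listed in $\mathcal H$,
$$P_{\mathcal D}(s\mid\mathcal H)\,\mathbb 1\{u\notin J(s)\}=(1-p)\,P_{\mathcal D-u}(s\mid\mathcal H)\quad\text{for all }s,\tag{2}$$
where $p$ is the conditional probability under $\mathcal D$ that the next record lists $u$.

Thus deleting $u$ must have the same effect as conditioning on not listing it. FATS satisfies (2) when each client selection is a stage of its own. Example 1 shows that it fails when that stage is merged with the following mini-batch selection.

**Lemma 3 (Gibbs form).** Consider a rewindable learner of rate $\rho$, a dataset with all $M$ clients, and a reachable history $\mathcal H$ of length $t-1$. Call a client *new* if $\mathcal H$ does not list it. Let $\mathcal F$ be the family of datasets obtained by changing the samples of new clients arbitrarily, and let $A(s)$ be the set of samples of new clients listed by $s$.

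Then $\mathcal H$ is reachable throughout $\mathcal F$, and there are functions $w\ge0$ and $Z>0$ such that
$$P_{\mathcal D}(s\mid\mathcal H)=\frac{w(s)\,\mathbb 1\{A(s)\subseteq\mathcal D\}}{Z(\mathcal D)}\qquad(\mathcal D\in\mathcal F).\tag{3}$$
Deleting all samples of one new client multiplies $Z$ by a factor in $[1-\rho_t,1]$.

**Theorem 1.** FedTilt is rewindable and has rate $\rho$. If $R=1$, a sample request triggers re-computation with probability at most $\rho/N$.

### 5.2 Error Analysis

Define
$$\gamma_1=\min\{1,2\tau\},\qquad\gamma_R=\min\{2-2^{1-R},\,1+\tau\}\quad(R\ge2).$$

**Theorem 2 (Upper bound).** For fixed $R\ge1$ and $r\in(0,1]$, FedTilt has error $\tilde O(m^{-\gamma_R})$ on every $r$-admissible dataset.

**Theorem 3 (Lower bounds).** Let $N\ge\ell^3$. There are $c_0>0$ and $m_0$, depending only on $r$, such that the following hold for $m\ge m_0$.

(i) If $r<1$, then $\mathcal E_1\ge c_0m^{-2\tau}$.

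(ii) If $r<1$ and $M\ge10^4m^2$, then $\mathcal E_R\ge c_0m^{-1-\tau}$ for every $R$.

(iii) If $M\ge10^4m^2$, then $\mathcal E_R\ge c_0m^{-2+2^{1-R}}$ for every $R$.

Theorems 2 and 3 are proved in Appendices B.2 and C. Together they give the main result.

**Corollary 1.** For fixed $R$ and $r$, if $N\ge\ell^3$ and $M\ge10^4m^2$, then $\mathcal E_R=\tilde\Theta(m^{-\gamma_R})$. If $R=1$ and $r\le3-2\sqrt2$, the condition on $M$ is unnecessary.

**Remark 1.** (I) A learner that selects clients without looking at the data, and uses only the selected clients, has error $\Omega(1/m)$ in this regime (Appendix C.5). This includes FATS. Since $\tau\ge\frac12$ exactly when $r\ge\tan^2(\pi/8)=3-2\sqrt2$, below this threshold no checkpoint-free learner attains the rate $1/m$.

(II) The first checkpoint always gives $\gamma_2>1$. For $r<1$, the exponent stops improving after exactly $\lceil\log_2\frac1{1-\tau}\rceil$ checkpoints.

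(III) Adding Laplace noise of scale $O(1/m)$ to $T[X]$ and $T[1]$ gives a $\rho$-TV-stable learner with error $O(m^{-2})$. For $r<1$, no number of checkpoints lets rewinding reach this rate. TV stability alone therefore does not determine what rewinding can achieve.

**Remark 2.** The lower bounds do not restrict the sample-level rate $\rho_S$. By Theorem 1, the checkpoint-free result holds for every $\rho_S\ge\rho/N$. This covers the whole parameter range of FATS, where $\rho_S=bE\rho_C/N$ for batch size $b$ and $E$ local steps.

The result extends beyond losses with finite sufficient statistics. The proof is in Appendix B.3.

**Theorem 4 (Strongly convex losses).** Fix $R\ge2$, $r$, $d$, $G>0$ and $0<\alpha\le L$. Suppose each $f(\cdot;X)$ is $\alpha$-strongly convex and $L$-smooth on $\mathbb R^d$, with $\|\nabla f(0;X)\|\le G$. There is a rewindable $R$-stage learner of rate $\rho$ with error $\tilde O(m^{-\gamma_R})$ on $r$-admissible datasets. Under the conditions of Corollary 1, this exponent is optimal for the class.

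### 5.3 Unlearning Time and Space Overheads

**Time.** We count real arithmetic as exact. In a call to Tilt, each client sends one number and the server broadcasts $Y$. Each client then draws its own counts and reports whether it is listed. Training takes $O(R)$ rounds and $\tilde O(M)$ scalars, so a request costs $\tilde O(m)$ scalars in expectation. Unlike FATS, FedTilt contacts every client during training.

**Space.** Identity (2) is preserved if the last record is reduced to the model and its list. For $R=1$ it therefore suffices to keep the model, $M$ bits at the server, and $N$ bits at each client. This is the budget proposed in [1].

## 6 Conclusions

Checkpoints determine the accuracy that exact unlearning by rewinding can reach. Without them, the optimal exponent has a phase transition at $r=3-2\sqrt2$. With them, rewinding beats subsampling, up to the limiting exponent $1+\frac4\pi\arctan\sqrt r$.

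The results are theoretical and have three limitations. Parts (ii) and (iii) of Theorem 3 need $M\gtrsim m^2$. The checkpoint-free upper bound is proved only for the quadratic loss. Finally, Definition 2 bounds the rate conditionally on each checkpoint, as holds for FATS. We make no claim about learners that store their whole random tape in the first checkpoint and then run deterministically.

## A Proofs for the Unlearning Analysis

### A.1 Proof of Lemma 2

Write $P'=P_{\mathcal D-u}$. Let $U(\mathcal H)$ be the probability that the output of Rewind$(u)$ begins with $\mathcal H$. Let $V(\mathcal H)$ equal $P_{\mathcal D}(\mathcal H)$ if $\mathcal H$ does not list $u$, and $0$ otherwise. This is the part of $U(\mathcal H)$ on which re-computation has not yet started. Then
$$U(\mathcal H,s)=\big(U(\mathcal H)-V(\mathcal H)\big)P'(s\mid\mathcal H)+V(\mathcal H)\big[P_{\mathcal D}(s\mid\mathcal H)\mathbb 1\{u\notin J(s)\}+pP'(s\mid\mathcal H)\big].$$
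Hence $U(\mathcal H,s)-U(\mathcal H)P'(s\mid\mathcal H)$ equals $V(\mathcal H)$ times the difference of the two sides of (2). The laws $U$ and $P'$ coincide exactly when this vanishes for all $(\mathcal H,s)$. ∎

### A.2 Proof of Lemma 3

Let $\mathcal D^0\in\mathcal F$ be the dataset in which all new clients are empty. Every member of $\mathcal F$ is joined to $\mathcal D^0$ by deletions of samples of new clients. For such a sample, $p\le\rho<1$ at every stage up to $t$. Applying (2) successively along $\mathcal H$ shows that $\mathcal H$ is reachable before such a deletion if and only if it is reachable after it. This proves the first assertion.

Now suppress $\mathcal H$. For $\mathcal D'\subseteq\mathcal D$ in $\mathcal F$, iterating (2) gives $P_{\mathcal D'}=P_{\mathcal D}(\cdot\mid A(s)\subseteq\mathcal D')$, and the conditioning event has positive probability. Define $Z(\mathcal D)=1/P_{\mathcal D}(A(s)=\emptyset)$. Then
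$$Z(\mathcal D')=Z(\mathcal D)\,P_{\mathcal D}(A(s)\subseteq\mathcal D').\tag{4}$$
Consequently $Z(\mathcal D)P_{\mathcal D}(s)=Z(\mathcal D')P_{\mathcal D'}(s)$ whenever $A(s)\subseteq\mathcal D'\subseteq\mathcal D$. Taking $\mathcal D'=\mathcal D^0\cup A(s)$ shows that this product does not depend on $\mathcal D$, and we call it $w(s)$. This proves (3). The last assertion follows from (4) and Definition 2. ∎

### A.3 Proof of Theorem 1

In Tilt, the probability of $Y$ is proportional to $\exp(-Y^2/2\Lambda+Y(S-b)/\Lambda)$. The Poisson probabilities contribute the factor $\exp(-\sum|a(\mathbf u)|-YS/\Lambda)$. The terms $YS/\Lambda$ cancel, so the probability of the record is
$$\frac1{Z(\mathcal D)}\exp\Big(-\frac{Y^2}{2\Lambda}-\frac{Yb}{\Lambda}\Big)\prod_{\mathbf u:\,n_{\mathbf u}>0}\frac{(|a(\mathbf u)|+a(\mathbf u)Y/\Lambda)^{n_{\mathbf u}}}{n_{\mathbf u}!}$$
for some normalizer $Z(\mathcal D)$. A deletion that leaves $b$ unchanged only removes the records that list the deleted item. Thus (2) holds for such a deletion. It also holds for a product of independent draws that each satisfy it.

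The enrollment stage satisfies (2) by independence. The guess $b$ is a function of the history except in stage 2, where it depends on the samples of enrolled clients. For those samples $p=1$, so both sides of (2) vanish. By Lemma 2, FedTilt is rewindable.

One call to Tilt lists an item with probability at most $2\sum|a_n(\mathbf u)|$, summed over the tuples involving it. A client has at most $N^j$ tuples of length $j$, and a sample lies in at most $jN^{j-1}$ of them. By Lemma 1(a), the probability is $O(\ell^2\mu/M)$ for a client and $O(\ell^2\mu/MN)$ for a sample. Each stage makes $O(\ell)$ calls, and $\ell^3\mu/M=\rho/\ell$. For large $m$ we may therefore take $\rho_t=\rho/R$, and the sample-level bound follows in the same way. ∎

## B Proofs for the Error Analysis

### B.1 Proof of Lemma 1

For $r<1$, let $v_r(z)=\frac{1-r}{1+r}\cdot\frac{1+z}{1-z}$. This map sends the unit disc onto the right half-plane and $[r,1)$ onto $[1,\infty)$. On the half-plane minus $[1,\infty)$, the principal branch of $\arccos$ has real part in $(0,\pi/2)$. That real part tends to $0$ on the slit and to $\pi/2$ on the imaginary axis. Moreover, $\frac2\pi\arccos v_r(0)=\tau(r)$.

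(a) Define $\Psi_n(v)=\cosh(\frac{2n}\pi\arccos v)$. The boundary values of $\arccos$ on the two sides of the slit are $\pm i\operatorname{arcosh}v$. Since $\cosh$ is even, $\Psi_n$ extends analytically to the whole right half-plane. There $|\Psi_n|\le e^n$, and on $[1,\infty)$ we have $|\Psi_n|\le1$.

Put $\sigma=1-1/\ell$, $r'=\sigma r$ and $\tau'=\tau(r')$, and define
$$h_n(x)=\Psi_n(v_{r'}(\sigma x))/\cosh(n\tau').$$
Then $h_n(0)=1$, $h_0\equiv1$, and $|h_n|\le2e^{-\tau'n}$ on $[r,1]$. Cauchy's estimate gives $|c_{n,j}|\le2e^{(1-\tau')n}\sigma^j$, and $\sum_j(j+1)\sigma^j=\ell^2$. Finally, $n|\tau-\tau'|=O(1)$ because $n\le\ell$.

(b) By the first paragraph, $\frac2\pi\operatorname{Re}\arccos v_r(z)$ is the harmonic measure of the unit circle in the disc slit along $[r,1)$. Its value at $0$ is $\tau$. The two-constants theorem [18] therefore says that a polynomial $h$ with $|h|\le a$ on $[r,1]$ and $|h|\le B$ on the circle satisfies $|h(0)|\le a^{1-\tau}B^\tau$.

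On $C[r,1]$, define the seminorm
$$\|g\|_\eta=\inf_q\big\{\|g-q\|_\infty+\eta\|q\|_1\big\}.$$
Here $q$ ranges over real polynomials with $q(0)=0$, and $\|q\|_1$ is the sum of the absolute coefficients. Apply the inequality above to $h=1-q$, with $a=\|1-q\|_\infty$ and $B=1+\|q\|_1$. It gives
$$\eta^\tau\le a^{1-\tau}(\eta B)^\tau\le a+\eta B,$$
so $\|1\|_\eta\ge\eta^\tau-\eta$.

By Hahn–Banach there is a linear functional $\nu$ with $|\nu(g)|\le\|g\|_\eta$ and $\nu(1)=\|1\|_\eta$. Since $\|g\|_\eta\le\|g\|_\infty$ and $\|x^j\|_\eta\le\eta$ for $j\ge1$, the measure representing $\nu$ has the required properties. ∎

### B.2 Proof of Theorem 2

Suppose $|S-b|\le\Lambda\le m^2$. Some allowed value of $Y$ is within $\frac12$ of $S-b$ and so has weight at least $e^{-1/8}$. Hence Tilt returns $S$ to within $4\sqrt{\Lambda\ell}$, except with probability at most $e^{1/8}(2\Lambda+1)e^{-8\ell}=O(m^{-6})$.

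*The case $R=1$.* On an admissible dataset, (1) and Lemma 1(a) give $|S_n|\le C_1\mu e^{-n}$. The error in $S_n/\kappa_n$ is therefore
$$\tilde O\big(\mu^{-1/2}e^{(1/2-\tau)n}\big)=\tilde O\big(\mu^{-1/2}+\mu^{-\tau}\big),$$
using $1\le e^n\le\mu$. Also $|T_{\rm rem}|=O(\mu^{-\tau})$.

*The case $R\ge2$.* For fixed numbers $|z_k|\le B$, Bernstein's inequality gives, except with probability $O(m^{-6})$,
$$\Big|\frac1\mu\sum_{k\in\mathcal K}z_k-\frac1M\sum_kz_k\Big|=O\big(B\sqrt{\ell/\mu}\big).\tag{5}$$
It follows that $|S_n-b_n|\le\Lambda_n$ in stage 2, and that $T_{\rm rem}$ is estimated to within $\tilde O(\mu^{-(1+\tau)/2})$.

Each call to Tilt establishes the hypothesis of the next one. After $R-1$ calls, the error in $S_n/\kappa_n$ is
$$\tilde O\Big(\mu^{-1}e^{(1-\tau)n}\,(\sqrt\mu\,e^{-n})^{2^{1-R}}\Big).$$
This expression is log-linear in $n$, so on $1\le e^n\le\sqrt\mu$ it is largest at an endpoint. The endpoint values are $\mu^{-1+2^{-R}}$ and $\mu^{-(1+\tau)/2}$.

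In both cases, summing over $O(\ell)$ levels estimates $T[\varphi]$ to within $\tilde O(m^{-\gamma_R/2})$, with failure probability $\tilde O(m^{-6})$. Since $\theta^*=T[X]/T[1]$ and $T[1]\ge\frac12$, the ratio has the same accuracy. Clipping bounds the contribution of the failure event. ∎

### B.3 Proof of Theorem 4

The minimizer $\theta^*$ lies in the ball $\mathcal B$ of radius $G/\alpha$ about $0$, and all sample gradients are bounded on $\mathcal B$. The field $V=\frac1M\sum_k\nabla F_k$ vanishes at $\theta^*$ and is $\frac\alpha2$-strongly monotone. All estimates below hold with probability $1-\tilde O(m^{-6})$.

*An anchor from stage 1.* Independently of $\mathcal K$, give each tuple of length $j$ a Poisson count $n_{\mathbf u}$ of mean $\kappa_{n_*}|c_{n_*,j}|/(MN^j)$. List the tuples with nonzero counts. This draw satisfies (2) and lists a client with probability $O(\ell^2\mu/M)$. Define
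$$\hat V(\theta)=-\kappa_{n_*}^{-1}\sum_{\mathbf u}n_{\mathbf u}\operatorname{sign}(c_{n_*,j})\,\nabla f(\theta;u_1).$$
Its mean is $\frac1M\sum_k(1-h_{n_*}(x_k))\nabla F_k(\theta)=V(\theta)+O(\mu^{-\tau/2})$.

The total Poisson mean is $O(\ell^2\mu)$, and $\kappa_{n_*}\ge\mu^{(1+\tau)/2}$. Bernstein's inequality and a union bound therefore give $\|\hat V-V\|=\tilde O(\mu^{-\tau/2})$ on a $\frac1m$-net of $\mathcal B$. The net point $\theta_1$ that minimizes $\|\hat V\|$ satisfies $\|\theta_1-\theta^*\|=\tilde O(\mu^{-\tau/2})$.

*The remaining stages.* Run Steps 2 and 3 with $\varphi$ equal to each rescaled coordinate of $\nabla f(\theta_1;\cdot)$. Since $\theta_1$ belongs to the history, Appendix A.3 still gives exactness and the rate. Since $\theta_1$ is independent of $\mathcal K$, Appendix B.2 gives an estimate $\hat v$ with $\|\hat v-V(\theta_1)\|=\tilde O(m^{-\gamma_R/2})$.

Output the projection onto $\mathcal B$ of the zero of
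$$W(\theta)=\hat v+\frac1\mu\sum_{k\in\mathcal K}\big(\nabla F_k(\theta)-\nabla F_k(\theta_1)\big),$$
or $0$ if there is no unique zero. We have $|\mathcal K|\ge\mu/4$, so $W$ is $\frac\alpha4$-strongly monotone. Applying (5) to each coordinate with $B=L\|\theta_1-\theta^*\|$ gives
$$\|W(\theta^*)\|=\tilde O\big(m^{-\gamma_R/2}+\mu^{-(1+\tau)/2}\big)=\tilde O(m^{-\gamma_R/2}).$$
Strong monotonicity and smoothness now give the stated error. The class contains $\frac\alpha2\|\theta-(G/\alpha)Xe_1\|^2$, so Theorem 3 gives optimality. ∎

## C Proof of Theorem 3

In every hard dataset all $M$ clients are present, and all samples of client $k$ have the same value $y_k\in\{\pm1\}$. Thus $\theta^*=\frac1M\sum_ky_k$. It suffices to bound the error on average over a distribution of such datasets.

### C.1 Hiding the Mean in the Client Sizes

**Claim 1.** Let $r<1$, $N\ge\ell^3$ and $m^{-1}\le\eta\le m^{-1/2}$. There are laws $\Pi_\phi=(1+\phi g)\Pi_0$, for $|\phi|\le1$, on local datasets of size at least $rN$, with the following properties.

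- $|g|\le1$.
- $\mathbb E_\phi y=\phi\epsilon$, where $\epsilon=\Omega(\eta^\tau)$.
- For each set $A$ of samples with $\Pi_0(A\subseteq\mathcal D_k)>0$, the number $\eta_A=\mathbb E_0[g\mid A\subseteq\mathcal D_k]$ satisfies $|\eta_A|\le2\eta$. Also $\eta_\emptyset=0$.

*Proof.* Apply Lemma 1(b) on $[r',1]$, where $r'=r+1/\ell$. The resulting measure has total mass at least $\eta^{\tau(r')}-\eta$. This is $\Omega(\eta^\tau)$, because $\tau(r')=\tau+O(1/\ell)$ and $\tau<1$.

Choose a probability measure $\bar\nu\ge|\nu|$ on $[r',1]$, and put $\beta=\frac12(\delta_1+\bar\nu)$. Draw $(y,x)$ from the measure $\frac12(\beta+\frac{\phi y}2\nu)(dx)$. Fill each slot with the value $y$ independently with probability $x$. If fewer than $rN$ slots are filled, fill them all.

Since $|\nu|\le2\beta$, we have $|g|\le1$. Also $\epsilon=\frac12\nu([r',1])$. By Hoeffding's inequality, the probability $e_j(x)$ that $j$ given slots are filled lies in $[x^j,x^j+m^{-2}]$. If $A$ consists of $j\ge1$ samples of value $y$, then
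$$\eta_A=\frac{y\int e_j\,d\nu}{2\int e_j\,d\beta}.$$
The numerator is at most $2\eta$ in absolute value. The denominator is at least $1$, because $\beta$ has mass at least $\frac12$ at $x=1$. Finally, $\eta_\emptyset=\mathbb E_0g=0$. ∎

### C.2 Proof of Part (i)

Use Claim 1 with $\eta=1/m$, and take $w,Z$ from Lemma 3 for the empty history. Give $(\phi,\mathcal D)$, with $\phi\in\{\pm1\}$, the prior proportional to $Z(\mathcal D)\Pi_\phi^{\otimes M}(\mathcal D)$. This choice cancels the normalizer in (3). The joint law of $(\phi,\mathcal D,s)$ is proportional to
$$w(s)\,\mathbb 1\{A(s)\subseteq\mathcal D\}\,\Pi_\phi^{\otimes M}(\mathcal D).$$

Let $A_k$ be the set of listed samples of client $k$, and let $K$ count the nonempty $A_k$. The posterior of $\phi$ is proportional to $\prod_k(1+\phi\eta_{A_k})$. Given $(s,\phi)$, the labels of those $K$ clients are known and the other clients have law $\Pi_\phi$. Therefore $\mathbb E[\theta^*\mid s,\phi]$ equals a function of $s$ plus $(1-K/M)\phi\epsilon$.

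Since $\mathbb EK\le m$, with probability at least $\frac12$ we have $K\le2m\le M/2$. On this event the posterior odds of either value of $\phi$ are at most $\big(\frac{1+2/m}{1-2/m}\big)^{2m}=O(1)$. Hence $\operatorname{Var}(\theta^*\mid s)=\Omega(\epsilon^2)$, and the Bayes risk is $\Omega(m^{-2\tau})$. ∎

### C.3 A Comparison Process for Several Stages

One prior cannot cancel the normalizers of all stages. We show instead that each normalizer may be replaced by its expectation.

Let the clients be independent with law $\Pi_\phi=(1+\phi g)\Pi_0$, where $|g|\le1$ and $|\phi|\le\frac12$. Extend each record $s$ to $\tilde s$ by revealing the entire local datasets of the set $K(s)$ of new clients that it lists.

For an extended history $\tilde{\mathcal H}$, take $w,Z$ from Lemma 3 and let $\bar Z(\phi)=\mathbb E_\phi Z$, with the expectation over the data of the new clients. Define
$$Q_\phi(\tilde s\mid\tilde{\mathcal H})=\frac{w(s)}{\bar Z(\phi)}\prod_{k\in K(s)}\Pi_\phi(\mathcal D_k)\,\mathbb 1\{A_k\subseteq\mathcal D_k\}.\tag{6}$$
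This is the law of $\tilde s$ when the new clients are drawn from $Z\,\Pi_\phi^\otimes/\bar Z(\phi)$ and the stage is then run. Two facts follow. First, the conditional expectation of $|K(s)|$ is at most $m_t:=\rho_tM$. Second, given $\tilde s$, the clients that remain unlisted are again independent with law $\Pi_\phi$.

**Claim 2.** If $M\ge10^4m^2$, the true law of the extended transcript is within total variation distance $0.01$ of $Q_\phi$.

*Proof.* The Efron–Stein inequality [19] states that $\operatorname{Var}Z\le\sum_k\mathbb E(Z-Z_k)^2$ whenever $Z$ is a function of independent variables and $Z_k$ does not depend on the $k$th one. Let $Z_k$ be $Z$ with client $k$ emptied. Lemma 3 gives $\operatorname{Var}Z\le M\rho_t^2\,\mathbb EZ^2$. Hence
$$\operatorname{TV}\big(\Pi_\phi^\otimes,\;Z\Pi_\phi^\otimes/\bar Z\big)\le\frac12\sqrt{\frac{M\rho_t^2}{1-M\rho_t^2}}\le\rho_t\sqrt M .$$
Replace the law of the unlisted clients in this way before each stage. By the second fact above, it returns to product form after the stage. The triangle inequality and data processing bound the total distance by $\sum_t\rho_t\sqrt M\le m/\sqrt M\le0.01$. ∎

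We write (6) as $Q_\phi=Q_0\,e^{\chi(\phi)-\psi(\phi)}$, where
$$\chi(\phi)=\sum_{k\in K(s)}\log(1+\phi g(\mathcal D_k)),\qquad\psi(\phi)=\log\frac{\bar Z(\phi)}{\bar Z(0)}.$$
The function $\psi$ depends on the history but not on $\tilde s$. In the next two proofs, $\mathbb E_\phi$ denotes expectation under $Q_\phi(\cdot\mid\tilde{\mathcal H})$.

### C.4 Proof of Part (ii)

Use Claim 1 with $\eta=m^{-1/2}$, and set $a=\eta/100$. Summing (6) over the revealed datasets gives $e^{\psi(\phi)}=\mathbb E_0\prod_{k\in K(s)}(1+\phi\eta_{A_k})$. Therefore
$$|\psi'(\phi)|=\Big|\mathbb E_\phi\sum_{k\in K(s)}\frac{\eta_{A_k}}{1+\phi\eta_{A_k}}\Big|\le4\eta m_t .$$
Next, $\mathbb E_0[g(\mathcal D_k)\mid s]=\eta_{A_k}$, and $-\log(1+z)\le-z+z^2$ for $|z|\le\frac12$. Thus $-\mathbb E_0\chi(a)\le(2a\eta+a^2)m_t$.

The Kullback–Leibler divergence of one stage is $\psi(a)-\mathbb E_0\chi(a)$. By the chain rule,
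$$\operatorname{KL}(Q_0\,\|\,Q_a)\le(6a\eta+a^2)m<0.061 .$$
By Pinsker's inequality and Claim 2, the true transcript laws at $\phi=0$ and $\phi=a$ are within distance $0.2$. For one of these two values, therefore, $|\hat\theta-\phi\epsilon|\ge a\epsilon/2$ with probability at least $0.4$.

We have $a\epsilon=\Omega(m^{-(1+\tau)/2})$, with $\tau<1$ and $M\ge m^2$. Chebyshev's inequality then gives $|\theta^*-\phi\epsilon|\le a\epsilon/4$ with probability $1-o(1)$. The error is $\Omega(a^2\epsilon^2)=\Omega(m^{-1-\tau})$. ∎

### C.5 Proof of Part (iii)

Give every client $N$ samples, with $\Pr(y=1)=(1+\phi)/2$, so that $g=y$. Draw $\phi$ from the density $p_0(\phi)=2\cos^2(\pi\phi)$ on $[-\frac12,\frac12]$. Let $p_t=p_0(\phi)Q_\phi(\tilde{\mathcal H})$ be the joint density after $t$ stages, and define
$$\mathcal I_t=\mathbb E(\partial_\phi\log p_t)^2,\qquad\mathcal I_0=4\pi^2 .$$

Stage $t$ adds $\chi'-\psi'$ to the score. Differentiating $e^\psi=\mathbb E_0e^\chi$ gives $\psi'=\mathbb E_\phi\chi'$ and $\psi''=\operatorname{Var}_\phi\chi'+\mathbb E_\phi\chi''$. Also $|\chi'|\le2|K(s)|$ and $|\chi''|\le4|K(s)|$. So the score increment has conditional mean zero, $|\psi'|\le2m_t$, and
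$$0\le\mathcal I_t-\mathcal I_{t-1}\le4m_t+\mathbb E\psi''.\tag{7}$$

The density $p_{t-1}$ vanishes at $\phi=\pm\frac12$. Integration by parts and Cauchy–Schwarz give
$$\mathbb E\psi''=-\mathbb E[\psi'\,\partial_\phi\log p_{t-1}]\le2m_t\sqrt{\mathcal I_{t-1}} .$$
Since $\sqrt{\mathcal I_{t-1}}\ge2\pi>4$, the increment in (7) is at most $3m_t\sqrt{\mathcal I_{t-1}}$. Summing and using monotonicity gives $\mathcal I_t\le4\pi^2+3m\sqrt{\mathcal I_{t-1}}$. By induction,
$$\mathcal I_t\le100\,m^{2-2^{1-t}} .$$

For each transcript, $\sup_\phi p_R\le\frac12\int|\partial_\phi p_R|\,d\phi$. Under the comparison process we therefore have
$$\Pr(|\hat\theta-\phi|\le\delta)\le\delta\,\mathbb E|\partial_\phi\log p_R|\le\delta\sqrt{\mathcal I_R}.$$
Choose $\delta=m^{-1+2^{-R}}/20$, so that this probability is at most $\frac12$. By Claim 2, it is at most $0.51$ under the true law.

Chebyshev's inequality gives $\Pr(|\theta^*-\phi|>\delta/2)\le4/(M\delta^2)\le0.16$. Hence $|\hat\theta-\theta^*|\ge\delta/2$ with probability at least $0.33$, which proves (iii). ∎

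Finally, consider a learner that selects clients without looking at the data and uses only the selected clients. Its transcript law has the form above with $\psi\equiv0$, so (7) gives $\mathcal I_R\le4\pi^2+4m$. The same argument then yields the bound $\Omega(1/m)$ quoted in Remark 1.
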